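\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand\norm[1]{\Vert#1\Vert}
\newcommand\N{\mathbb{N}}
\newcommand\R{\mathbb{R}}
\newcommand\B{\mathbb{B}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\tto}{\rightrightarrows}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of R-regularity under the relaxed constant positive
linear dependence constraint qualification}
\author{Claude}
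\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
R-regularity is an error bound for a parametric system of inequalities and equations
which is uniform in the parameter. Mehlitz and Minchenko derived it from the relaxed
constant positive linear dependence constraint qualification in two situations: for
convex systems with locally bounded feasible sets, and for systems with inner
semicontinuous feasible sets. We obtain both results from one elementary estimate.
It shows that the constraint violation attains its minimum over a small ball at a point
whose distance from the center is at most a constant times the violation at the center.
Either of the two hypotheses makes this point feasible. In the convex case, the argument
does not need local boundedness, and it uses the constraint qualification at the
reference point only.
\end{abstract}

\noindent\textbf{MSC:} 49J53, 90C30, 90C31

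\section{Introduction}\label{sec:introduction}

Many stability results in parametric and bilevel optimization depend on an estimate of
the distance to a moving feasible set in terms of the constraint violation. If such an
estimate holds locally with a constant independent of the parameter, the feasible set
mapping is called \emph{R-regular}, see Definition~\ref{def:R}. The mappings
$\Gamma\colon\R^n\tto\R^m$ considered here are given by
\begin{equation}\label{eq:Gamma}
	\Gamma(x):=\{y\in\R^m\mid h_i(x,y)\leq 0\ (i\in I),\ h_i(x,y)=0\ (i\in J)\}
\end{equation}
with $I:=\{1,\ldots,\ell\}$, $J:=\{\ell+1,\ldots,p\}$, and
$h_1,\ldots,h_p\colon\R^n\times\R^m\to\overline\R$.

The classical sufficient condition for R-regularity is the Mangasarian--Fromovitz
constraint qualification, see \cite{Robinson1976,Borwein1986}. Criteria of constant rank
type are due to \cite{MS2011,BMR2020}, and \cite{GM2017} study the property under the name
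Robinson stability. \cite{MM2020} worked with the \emph{relaxed constant positive linear
dependence constraint qualification} (RCPLD) of \cite{AHSS2012}. Their main result has two
parts, in which RCPLD, inner semicontinuity, and R-regularity are understood w.r.t.\ the
domain of $\Gamma$.
\begin{enumerate}
	\item[(I)] If the system is convex in $y$, $\Gamma$ is locally bounded at $\bar x$, and
		RCPLD holds at all points of $\{\bar x\}\times\Gamma(\bar x)$, then $\Gamma$ is
		R-regular at all these points \citep[Theorem~3.3]{MM2020}.
	\item[(II)] If $\Gamma$ is inner semicontinuous at $(\bar x,\bar y)$ and RCPLD holds
		there, then $\Gamma$ is R-regular at $(\bar x,\bar y)$ \citep[Theorem~3.6]{MM2020}.
\end{enumerate}
Their proof, which is the only one we know of, reduces R-regularity to a uniform bound on
Lagrange multipliers of the problem of projecting onto $\Gamma(x)$. This reduction is needed
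in two versions, the one for (II) being taken from \cite{BMR2020}. The existence of the
multipliers rests on two further results which go back to \cite{AHSS2012}: RCPLD persists
at nearby points, and it is a constraint qualification. The bound then follows by
contradiction along a diagonal sequence.

In the absence of a parameter, (II) states that RCPLD implies a local error bound.
This was shown by \cite{AHSS2012} for twice differentiable and by \cite{GZL2014} for
continuously differentiable data, and \cite{XuYe2020} extended it to nonsmooth systems.
More recently, \cite{AHSS2024,AHPS2025} studied the boundedness of multipliers in augmented
Lagrangian methods. For data with locally Lipschitz gradients, the second paper
characterizes error bounds by a Polyak--{\L}ojasiewicz inequality for the squared constraint
violation. These results concern a single system, while R-regularity asks for one constant
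and one neighborhood for all nearby parameters.

We prove (I) and (II) together and without projecting onto $\Gamma(x)$. Starting from a
point $y$, we take a proximal step for the squared constraint violation within a ball around
$y$. Such a step comes with explicit multipliers, and RCPLD bounds its length independently
of the step size. Letting the step size tend to infinity gives the result. None of the
auxiliary theorems mentioned above is needed: the proof uses linear algebra, compactness,
the mean value theorem, and the optimality condition for minimization over a ball.
It also shows that, in (I), local boundedness is superfluous and RCPLD at one point gives
R-regularity at that point. \cite{MM2020} remark before their Theorem~3.6 that their method
does not yield such a pointwise statement.

The individual tools are known. Quadratic penalization with a proximal term on a ball is the
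device of \cite{McShane1973} for proving multiplier rules. Combining approximate multipliers
with a Carath\'eodory reduction is the standard way of using RCPLD, see
\cite{AHSS2012,XuYe2020}. Testing a multiplier equation against the displacement is how
\cite{MS2011,BMR2020,MM2020} pass from multipliers to distances. Our contribution is to
make this last estimate at the penalized points themselves, before any limit is taken and
whether or not the ball contains a feasible point.

Section~\ref{sec:preliminaries} collects the definitions. The entire proof is contained in
Section~\ref{sec:main}. Section~\ref{sec:applications} records the consequence for solution
mappings, and Section~\ref{sec:conclusions} gives a brief summary.

\section{Notation and preliminaries}\label{sec:preliminaries}

\subsection{Basic notation}

We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, $\B_\delta(y)$
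for the closed ball of radius $\delta$ around $y$, and $\dist(y,C)$ for the distance from $y$
to a set $C$. The domain and the graph of $\Gamma$ are
$\dom\Gamma:=\{x\mid\Gamma(x)\neq\varnothing\}$ and $\gph\Gamma:=\{(x,y)\mid y\in\Gamma(x)\}$.
Let $h:=(h_1,\ldots,h_p)^\top$, and let $A(x,y)\in\R^{m\times p}$ be the matrix with columns
$\nabla_yh_i(x,y)$. The constraint violation $r$ is defined by
\[
	h_i^+(x,y):=\begin{cases}\max\{0,h_i(x,y)\}&i\in I,\\ h_i(x,y)&i\in J,\end{cases}
	\qquad
	r(x,y):=\norm{h^+(x,y)}.
\]
Thus, $y\in\Gamma(x)$ if and only if $r(x,y)=0$. Wherever $h$ is differentiable w.r.t.\ $y$,
so is $r^2$, and its gradient equals $2A(x,y)h^+(x,y)$.

\subsection{The constraint qualification}

Our requirements on the data are local.
\begin{assumption}\label{ass:data}
	A point $(\bar x,\bar y)\in\gph\Gamma$ is fixed. At all points of $\dom\Gamma\times\R^m$
	near $(\bar x,\bar y)$, the mapping $h$ is finite and differentiable w.r.t.\ $y$.
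	Both $h$ and $A$ are continuous at $(\bar x,\bar y)$ relative to $\dom\Gamma\times\R^m$.
\end{assumption}
This covers the setting of \cite[Assumption~2.2]{MM2020} and its extension in
\cite[Remark~3.5]{MM2020}.

Let $\bar I:=\{i\in I\mid h_i(\bar x,\bar y)=0\}$. A pair of families
$((a_i)_{i\in K},(a_i)_{i\in S})$ is \emph{positive-linearly dependent} if
$\sum_{i\in K\cup S}\lambda_ia_i=0$ for some $\lambda\neq0$ with $\lambda_i\geq0$ for
$i\in K$, and \emph{positive-linearly independent} if there is no such $\lambda$.

\begin{definition}\label{def:RCPLD}
	RCPLD holds at $(\bar x,\bar y)$ w.r.t.\ $\dom\Gamma$ if there are $S\subset J$ and a
	neighborhood $U$ of $(\bar x,\bar y)$ such that, for all $(x,y)\in U$ with
	$x\in\dom\Gamma$,
	\begin{enumerate}
		\item[(i)] $(\nabla_yh_i(\bar x,\bar y))_{i\in S}$ is a basis of the span of
			$(\nabla_yh_i(\bar x,\bar y))_{i\in J}$,
		\item[(ii)] $(\nabla_yh_i(x,y))_{i\in J}$ has the same rank as
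			$(\nabla_yh_i(\bar x,\bar y))_{i\in J}$, and
		\item[(iii)] $(\nabla_yh_i(x,y))_{i\in K\cup S}$ is linearly dependent for every
			$K\subset\bar I$ for which
			\begin{equation}\label{eq:pair}
				\bigl((\nabla_yh_i(\bar x,\bar y))_{i\in K},\,
				(\nabla_yh_i(\bar x,\bar y))_{i\in S}\bigr)
			\end{equation}
			is positive-linearly dependent.
	\end{enumerate}
\end{definition}

\subsection{Properties of set-valued mappings}

The mapping $\Gamma$ is \emph{inner semicontinuous} at $(\bar x,\bar y)$ w.r.t.\ $\dom\Gamma$
if $\dist(\bar y,\Gamma(x))\to0$ as $x\to\bar x$ in $\dom\Gamma$. It is
\emph{lower semicontinuous} at $\bar x$ w.r.t.\ $\dom\Gamma$ if this holds for every
$\bar y\in\Gamma(\bar x)$.

\begin{definition}\label{def:R}
	The mapping $\Gamma$ is \emph{R-regular} at $(\bar x,\bar y)$ w.r.t.\ $\dom\Gamma$ if
	there is $\kappa>0$ such that
	\begin{equation}\label{eq:R}
		\dist(y,\Gamma(x))\leq\kappa\,r(x,y)
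	\end{equation}
	for all $(x,y)\in\dom\Gamma\times\R^m$ near $(\bar x,\bar y)$.
\end{definition}
\cite{MM2020} use the maximum norm of $h^+(x,y)$ in \eqref{eq:R}. This changes $\kappa$ by a
factor of at most $\sqrt p$.

\section{A sufficient condition for R-regularity}\label{sec:main}

Let Assumption~\ref{ass:data} be satisfied, and let RCPLD hold at $(\bar x,\bar y)$
w.r.t.\ $\dom\Gamma$, with $S$ and $U$ as in Definition~\ref{def:RCPLD}. We first choose
two constants $\varepsilon$ and $\delta$.

Denote by $\mathcal K$ the collection of all $K\subset\bar I$ for which \eqref{eq:pair} is
positive-linearly independent. By (i), it contains $\varnothing$. The set
\[
	\Lambda:=\bigcup_{K\in\mathcal K}
	\{\lambda\in\R^p\mid\lambda_i\geq0\ (i\in K),\ \lambda_i=0\ (i\notin K\cup S)\}
\]
is a closed cone on which $A(\bar x,\bar y)\lambda$ vanishes only for $\lambda=0$. Since
the unit sphere is compact, there is $\varepsilon>0$ with
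$\norm{A(\bar x,\bar y)\lambda}\geq4\varepsilon\norm\lambda$ for all $\lambda\in\Lambda$.
Take $\delta>0$ so small that
\[
	N:=(\B_\delta(\bar x)\cap\dom\Gamma)\times\B_{2\delta}(\bar y)
\]
lies in $U$, that $h$ is differentiable w.r.t.\ $y$ on $N$, and that
\begin{equation}\label{eq:N}
	\forall(x,z)\in N\colon\quad
	\norm{A(x,z)-A(\bar x,\bar y)}\leq\varepsilon,\qquad
	h_i(x,z)<0\quad(i\in I\setminus\bar I).
\end{equation}
In particular,
\begin{equation}\label{eq:lower}
	\forall(x,z)\in N\ \forall\lambda\in\Lambda\colon\quad
	\norm{A(x,z)\lambda}\geq3\varepsilon\norm\lambda.
\end{equation}

\subsection{Minimizers of the constraint violation}

The following lemma bounds the length of a proximal step for $r^2$. The bound does not
depend on the step size $t$.

\begin{lemma}\label{lem:step}
	Let $(x,y),(x,z)\in N$ satisfy $y-z=t\,A(x,z)h^+(x,z)$ for some $t\geq0$. Then
	\[
		\varepsilon\norm{y-z}\leq r(x,y)+r(x,z).
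	\]
\end{lemma}
\begin{proof}
	We suppress the argument $x$ and may assume $y\neq z$. By \eqref{eq:lower} and
	$\varnothing\in\mathcal K$, the family $(\nabla h_i(z))_{i\in S}$ is linearly independent.
	By (i) and (ii), its span contains $\nabla h_i(z)$ for all $i\in J$. Hence, the hypothesis
	gives a representation
	\[
		y-z=\sum_{i\in K\cup S}\lambda_i\nabla h_i(z),\qquad
		K\subset\{i\in I\mid h_i(z)>0\},\qquad\lambda_i\geq0\quad(i\in K).
	\]
	Choose one with $|K|$ minimal, and put $\lambda_i:=0$ for $i\notin K\cup S$.

	As in Carath\'eodory's theorem, $(\nabla h_i(z))_{i\in K\cup S}$ is linearly independent.
	Indeed, a nontrivial relation $\sum_{i\in K\cup S}\beta_i\nabla h_i(z)=0$ must involve an
	index from $K$, so we could assume $\beta_i>0$ for some $i\in K$. Replacing each
	$\lambda_i$ by $\lambda_i-\tau\beta_i$, where
	$\tau:=\min\{\lambda_i/\beta_i\mid i\in K,\,\beta_i>0\}$, would then remove an index from
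	$K$. Since $K\subset\bar I$ by \eqref{eq:N}, condition (iii) forces $K\in\mathcal K$.
	Thus, $\lambda\in\Lambda$, and \eqref{eq:lower} yields
	\begin{equation}\label{eq:multiplier}
		\norm{y-z}=\norm{A(z)\lambda}\geq3\varepsilon\norm\lambda.
	\end{equation}

	The signs of $\lambda$ give $\lambda^\top h^+(y)\geq\lambda^\top h(y)$, and the choice of
	$K$ gives $\lambda^\top h^+(z)=\lambda^\top h(z)$. Applying the mean value theorem to
	$\lambda^\top h$, we find a point $w$ on the segment from $y$ to $z$ with
	\begin{align*}
		\norm\lambda\bigl(r(y)+r(z)\bigr)
		&\geq\lambda^\top\bigl(h(y)-h(z)\bigr)
		=(A(w)\lambda)^\top(y-z)\\
		&\geq\norm{y-z}^2-2\varepsilon\norm\lambda\norm{y-z}
		\geq\varepsilon\norm\lambda\norm{y-z}.
	\end{align*}
	The second line uses $A(z)\lambda=y-z$ and $\norm{A(w)-A(z)}\leq2\varepsilon$, and then
	\eqref{eq:multiplier}. As $y\neq z$, we have $\lambda\neq0$ and may divide by
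	$\norm\lambda$.
\end{proof}

Now we let the step size tend to infinity.

\begin{proposition}\label{prop:minimizer}
	For all $x\in\B_\delta(\bar x)\cap\dom\Gamma$ and $y\in\B_\delta(\bar y)$, the function
	$r(x,\cdot)$ attains its minimum over $\B_\delta(y)$ at a point $z$ with
	\begin{equation}\label{eq:minimizer}
		\norm{y-z}\leq\frac2\varepsilon\,r(x,y).
	\end{equation}
\end{proposition}
\begin{proof}
	Again, we suppress $x$. For $k\in\N$, let $z^k$ minimize
	\[
		w\mapsto r(w)^2+\tfrac1k\norm{w-y}^2
	\]
	over the compact ball $\B_\delta(y)\subset\B_{2\delta}(\bar y)$. The negative gradient of
	this function at $z^k$ is zero or an outer normal to the ball. In either case, it equals
	$2s_k(z^k-y)$ for some $s_k\geq0$, which means
	\[
		A(z^k)h^+(z^k)=\bigl(\tfrac1k+s_k\bigr)(y-z^k).
	\]
	Comparison with $w=y$ shows $r(z^k)\leq r(y)$, so Lemma~\ref{lem:step} gives
	$\varepsilon\norm{y-z^k}\leq2r(y)$. Comparison with an arbitrary $w\in\B_\delta(y)$ shows
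	$r(z^k)^2\leq r(w)^2+\delta^2/k$. Therefore, any accumulation point $z$ of
	$\{z^k\}_{k\in\N}$ has the required properties.
\end{proof}

\subsection{R-regularity under RCPLD}

It remains to see that the point $z$ is feasible. This is the only place where inner
semicontinuity or convexity enters.

\begin{theorem}\label{thm:main}
	Let Assumption~\ref{ass:data} be satisfied, and let RCPLD hold at $(\bar x,\bar y)$
	w.r.t.\ $\dom\Gamma$. Suppose that
	\begin{enumerate}
		\item[(a)] $\Gamma$ is inner semicontinuous at $(\bar x,\bar y)$
			w.r.t.\ $\dom\Gamma$, or
		\item[(b)] for each $x\in\dom\Gamma$, the functions $h_i(x,\cdot)\colon\R^m\to\R$ are
			convex for $i\in I$ and affine for $i\in J$.
	\end{enumerate}
	Then $\Gamma$ is R-regular at $(\bar x,\bar y)$ w.r.t.\ $\dom\Gamma$, with constant
	$\kappa=2/\varepsilon$.
\end{theorem}
\begin{proof}
	Let $(x,y)\in\dom\Gamma\times\R^m$ be close to $(\bar x,\bar y)$, and take $z$ from
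	Proposition~\ref{prop:minimizer}. By \eqref{eq:minimizer}, it suffices to show $r(x,z)=0$.

	In case (a), we have $\dist(y,\Gamma(x))\leq\norm{y-\bar y}+\dist(\bar y,\Gamma(x))<\delta$
	once $(x,y)$ is close enough to $(\bar x,\bar y)$. Then $\B_\delta(y)$ meets $\Gamma(x)$,
	so the minimum of $r(x,\cdot)$ over this ball is zero.

	In case (b), we use that $r(x,y)<\varepsilon\delta/2$ once $(x,y)$ is close enough to
	$(\bar x,\bar y)$. By \eqref{eq:minimizer}, $z$ is then an interior point of
	$\B_\delta(y)$. Thus, it is a local, and hence global, minimizer of the convex function
	$r(x,\cdot)^2$. The minimal value is zero because $\Gamma(x)\neq\varnothing$.
\end{proof}

Case (a) is statement (II) from the introduction. Case (b) gives statement (I), as well as
\cite[Corollary~3.4]{MM2020}, without local boundedness.

\begin{corollary}\label{cor:convex}
	Let the system be convex as in Theorem~\ref{thm:main}(b), and fix $\bar x\in\dom\Gamma$.
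	If Assumption~\ref{ass:data} and RCPLD w.r.t.\ $\dom\Gamma$ hold at all points of
	$\{\bar x\}\times\Gamma(\bar x)$, then, w.r.t.\ $\dom\Gamma$, the mapping $\Gamma$ is
	R-regular at all these points and lower semicontinuous at $\bar x$.
\end{corollary}
\begin{proof}
	Apply Theorem~\ref{thm:main} to each $\bar y\in\Gamma(\bar x)$. With $y=\bar y$,
	\eqref{eq:R} yields $\dist(\bar y,\Gamma(x))\to0$ as $x\to\bar x$ in $\dom\Gamma$.
\end{proof}

One cannot drop both (a) and (b) from Theorem~\ref{thm:main}, see
\cite[Example~3.7]{MM2020}. Our next example shows that case (b) also applies to convex
systems which are R-regular on only a part of $\{\bar x\}\times\Gamma(\bar x)$.

\begin{example}
	For $x\in\R$, let
	\[
		\Gamma(x):=\{y\in\R^2\mid y_1-x+x^2\max\{0,y_2\}^2\leq0,\ x-y_1\leq0\}.
	\]
	Then $\Gamma(0)=\{0\}\times\R$, and $\Gamma(x)=\{x\}\times(-\infty,0]$ for $x\neq0$.
	Near $(\bar x,\bar y):=(0,(0,-1))$, both constraint gradients are constant. Hence, RCPLD
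	holds, and $\Gamma$ is R-regular at this point by Theorem~\ref{thm:main}(b).
	R-regularity fails at $(0,(0,1))$, since $\dist((0,1),\Gamma(x))\geq1$ for all $x\neq0$.
\end{example}

\section{Applications}\label{sec:applications}

The applications in \cite[Section~4]{MM2020} also use the main result for the solution
mapping of a parametric program. Given $f\colon\R^n\times\R^m\to\R$, put
\[
	\varphi(x):=\inf\{f(x,y)\mid y\in\Gamma(x)\},\qquad
	\Psi(x):=\{y\in\Gamma(x)\mid f(x,y)-\varphi(x)\leq0\}.
\]
The mapping $\Psi$ has the form \eqref{eq:Gamma} with one additional inequality, which may
be discontinuous in $x$. Since Assumption~\ref{ass:data} asks for continuity at the
reference point only, our proof covers this situation.

\begin{corollary}
	Let $f,h_1,\ldots,h_p$ be continuously differentiable, and let the system describing $\Psi$
	satisfy RCPLD at $(\bar x,\bar y)\in\gph\Psi$ w.r.t.\ $\dom\Psi$. Suppose that
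	\begin{enumerate}
		\item[(a)] $\Psi$ is inner semicontinuous at $(\bar x,\bar y)$ w.r.t.\ $\dom\Psi$, or
		\item[(b)] $f$ is convex in $y$, the constraints are convex as in
			Theorem~\ref{thm:main}(b), and $\varphi$ is continuous at $\bar x$ relative to
			$\dom\Psi$.
	\end{enumerate}
	Then $\Psi$ is R-regular at $(\bar x,\bar y)$ w.r.t.\ $\dom\Psi$.
\end{corollary}
\begin{proof}
	In case (a), for any $x^k\to\bar x$ in $\dom\Psi$ there are $y^k\in\Psi(x^k)$ with
	$y^k\to\bar y$, so $\varphi(x^k)=f(x^k,y^k)\to\varphi(\bar x)$. In both cases, $\varphi$
	is therefore finite on $\dom\Psi$ and continuous at $\bar x$ relative to this set.
	The system describing $\Psi$ thus satisfies Assumption~\ref{ass:data}, and
	Theorem~\ref{thm:main} applies.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Both R-regularity theorems of \cite{MM2020} follow from a bound on the length of proximal
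steps for the squared constraint violation. The proof separates the roles of the hypotheses.
RCPLD alone provides a nearby minimizer of the violation, and inner semicontinuity or
convexity only ensures that the minimal value is zero. As a by-product, the convex result
holds pointwise and for unbounded feasible sets, and the constant of R-regularity can be
read off from the active constraint gradients at the reference point.

\end{document}
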